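# Merging Low-Rank-Plus-Shift Matrices Across Rows and Grids: Optimal Perturbation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $A\in\mathbb R^{m\times n}$ satisfies $A^TA=\sigma^2I+X+E$, where $X$ is positive semidefinite of rank at most $k$ and $\|E\|\le\varepsilon$. Zha and Zhang showed that the partial SVD of $A$ can be merged from those of its column blocks. Their merge is exact when $E=0$ and, given a spectral gap, has a dimension-free error $O(\varepsilon^{1/2})$. We study the recovery of $X$ when the rows are divided as well. For $E=0$ and known $\sigma$, a randomized method recovers $X$ exactly on every grid from $3k$ vectors per block, while deterministic methods can need $\Omega(n^2)$ bits on a $2\times2$ grid. For $E\ne0$ we determine the optimal error up to constant factors. Let $\sigma=1$, $\|X\|\le2$, $\varepsilon\le1/8$ and $m=O(n)$. Suppose that the number of blocks is fixed and that some horizontal cut leaves at least $n$ rows on each side. With $b$ bits of summaries, where $Ckn\log^2(n/\varepsilon)\le b\le n^2/128$, the optimal error has order $\theta=\min\{1,\varepsilon n/\sqrt b\}$ for row blocks and $\theta^{1/2}$ for two-dimensional grids. The lower bounds hold for arbitrary randomized encodings.

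## 1. Introduction

A matrix that is too large for one machine is usually cut into blocks. Each block is compressed separately, and a low-rank approximation is assembled from the compressed pieces. In general this loses information. Zha and Zhang [19] identified a class of matrices for which it does not. These have the *low-rank-plus-shift* structure

$$A^TA=\sigma^2I+X+E,\qquad X\succeq0,\quad \operatorname{rank}X\le k,\quad \|E\|\le\varepsilon, \tag{1.1}$$

with $E=0$. Here $\|\cdot\|$ is the spectral norm. We write $|\cdot|$ for Euclidean length and $\mathrm{best}_k$ for the rank-$k$ partial SVD.

**Theorem 1.1** ([19, Theorem 4.2 and the remarks after it]). *Let $A=[A_1,A_2]$ satisfy (1.1) with $\sigma>0$, $E=0$ and $\operatorname{rank}X=k$. Then*
$$\mathrm{best}_k([\mathrm{best}_k(A_1),\mathrm{best}_k(A_2)])=\mathrm{best}_k(A).$$

Under a lower bound on $\lambda_k(X)$, Theorem 5.3 of [19] adds a perturbation bound $O(\varepsilon^{1/2})$ whose constant involves neither $m$ nor $n$.

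Both results require every block to consist of whole columns. We ask how far this requirement can be relaxed when truncation may be replaced by any compression whatever. Our target is $X$, which carries the leading singular values and right singular vectors. Indeed, if $\mathrm{best}_k(A)=U_k\Sigma_kV_k^T$, then $X$ is within $2\varepsilon$ of $V_k(\Sigma_k^2-\sigma^2I)V_k^T$. The left singular vectors can require $\Omega(n^2)$ bits as soon as one row is split off (Section 6).

Exact recovery of $X$ turns out to extend to every grid, provided that randomization is allowed. Dimension-free stability does not extend. Under the assumptions of Theorem 3.1, the optimal error from $b$ bits has order
$$\varepsilon\,(n^2/b)^{1/2}\ \text{ for row blocks},\qquad \varepsilon^{1/2}(n^2/b)^{1/4}\ \text{ for two-dimensional grids},$$
until it reaches a constant.

Section 2 describes the application and earlier work. Section 3 defines the recovery problem and states the main theorem. Section 4 treats $E=0$. Sections 5 and 6 prove the upper and lower bounds, and Section 7 lists open questions.

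## 2. Block-wise Computation in Latent Semantic Indexing

In latent semantic indexing, the rows of $A$ are terms and its columns are documents. The updating methods of Zha and Simon [18] and Vecharynski and Saad [16] handle new documents, new terms and corrected weights. These correspond to column blocks, row blocks and sums of matrices. Theorem 1.1 justifies only the first. Grids arise when terms and documents are both distributed.

Truncation itself already fails for row blocks. If two row blocks have Gram matrices $\operatorname{diag}(1,0,\frac34)$ and $\operatorname{diag}(0,1,\frac34)$, then $A^TA=I+\frac12e_3e_3^T$, yet both rank-one truncations discard $e_3$.

General methods include hierarchical merging [9], Frequent Directions [7], and sketching for sums of matrices [2, 10]. Their guarantees involve the trailing singular values of $A$. Under (1.1) these are close to $\sigma$, so the resulting error bounds do not vanish with $\varepsilon$.

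The closest lower bounds that we know concern a ratio $R$ between the two largest eigenvalues of $A^TA$. Price and Xun [13] prove that mergeable summaries need $\Omega(n^2/R^2)$ bits to find the top eigenvector. They note that the corresponding bound for linear sketches follows from Li and Woodruff [12]. Their proof uses about $R$ blocks. With two blocks, they exclude an angular error of order $1/R$ below $\Omega(n^2/R^3)$ bits. In the terms of (1.1), those instances have $\sigma=0$ and $\varepsilon/\|X\|\approx1/R$. We show that with a positive shift, two blocks already force a constant error whenever $b\le\varepsilon^2n^2$. We also obtain the tradeoff between storage and error, and its different exponent for grids.

Several of our tools are borrowed. The recovery method applies the randomized range finder [8] and the three-sketch reconstruction of [2, 15] to $A^TA-\sigma^2I$, with block-diagonal test matrices. Transmitting a sum through linear hashes is an idea of Körner and Marton [11]. The bound on the Fisher information of a short message follows Barnes, Han and Özgür [1]. The last step in Theorem 6.6 is a form of the augmented indexing argument used in [4]. Polarization of a Gaussian quadratic form, and guessing a message after repeating a query, are standard devices.

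## 3. A Matrix Recovery Problem

A $p\times q$ *grid* divides the rows into $p$ nonempty groups and the columns into $q$ nonempty groups, giving blocks $A_{ij}\in\mathbb R^{m_i\times n_j}$. We call it *tall* if its row groups can be gathered into two sets of at least $n$ rows each.

A *scheme of size $b$* maps each block to a binary string of prescribed length, the lengths summing to at most $b$. A decoder maps these strings to a matrix $\widehat X$. All maps may use a common random seed, and they are only required to be measurable.

The scheme has *error $\delta$* if
$$\mathbb P\{\|\widehat X-X\|\le\delta\}\ge2/3$$
whenever (1.1) holds with $\sigma=1$ and $\|X\|\le2$. Let $e(b,\varepsilon)$ be the infimum of the attainable errors, and put
$$\theta=\min\{1,\varepsilon n/\sqrt b\}.$$

**Theorem 3.1.** *Fix $p,q,\mu$. There are constants $c,C>0$, depending only on these, with the following property. For every tall $p\times q$ grid with $m\le\mu n$, every $k\ge1$ and $0<\varepsilon\le1/8$, and every $b$ with*
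$$Ckn\log^2(n/\varepsilon)\le b\le n^2/128,$$
*we have*
$$c\,\theta\le e(b,\varepsilon)\le C\theta\quad\text{if }q=1,\qquad\quad c\,\theta^{1/2}\le e(b,\varepsilon)\le C\theta^{1/2}\quad\text{if }q\ge2 .$$

This follows from Theorems 5.2 and 6.5. We will use three standard facts.

**(F1)** If $G$ is an $s\times t$ standard Gaussian matrix, then $\mathbb E\|G\|\le\sqrt s+\sqrt t$. Each of the bounds $\|G\|\le\sqrt s+\sqrt t+x$ and, for $s\le t$, $\sigma_{\min}(G)\ge\sqrt t-\sqrt s-x$ fails with probability at most $e^{-x^2/2}$ [6].

**(F2)** A uniform unit vector in $\mathbb R^d$ lies within $1/2$ of a given point with probability at most $e^{-3d/8}$. Indeed, such vectors lie in a cap $\langle x,v\rangle\ge\sqrt3/2$ with $|v|=1$, and the cap $\langle x,v\rangle\ge t$ has measure at most $e^{-dt^2/2}$ [14].

**(F3)** A standard Gaussian vector in $\mathbb R^d$ lies within $\sqrt{td}$ of a given point with probability at most $(et)^{d/2}$. This follows by multiplying the volume of the ball by the maximum of the density.

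## 4. The Exact Structure on a Grid

Write $H=A^TA-\sigma^2I$, and partition $n\times n$ matrices according to the column groups. For each $j$ draw independent Gaussian matrices
$$\Omega_j\in\mathbb R^{n_j\times\ell},\qquad \Psi_j,\Psi_j'\in\mathbb R^{n_j\times r},$$
with independent centered entries of variance $1/\ell$ and $1/r$, respectively. The summary of block $(i,j)$ is
$$A_{ij}^TA_{ij}\Omega_j,\qquad A_{ij}\Psi_j,\qquad A_{ij}\Psi_j'. \tag{4.1}$$

Let $\Psi=\operatorname{diag}(\Psi_j)$ and $\Psi'=\operatorname{diag}(\Psi'_j)$. The summaries determine $A\Psi$ and $A\Psi'$, and hence
$$F_j=H_{jj}\Omega_j=\sum_iA_{ij}^TA_{ij}\Omega_j-\sigma^2\Omega_j,\qquad Z=\Psi^TH\Psi'.$$
Let $Q_j$ consist of $\min\{k,n_j\}$ leading left singular vectors of $F_j$, and let $Q=\operatorname{diag}(Q_j)$. The decoder returns
$$\widehat X=Q(\Psi^TQ)^+Z(Q^T\Psi')^+Q^T=PHP'^T. \tag{4.2}$$
Here $P=\operatorname{diag}(P_j)$ with $P_j=Q_j(\Psi_j^TQ_j)^+\Psi_j^T$, and $P'$ is defined likewise from $\Psi'$.

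**Theorem 4.1.** *Let (1.1) hold with $E=0$ and known $\sigma$, and take $\ell=r=k$. On every grid, $\widehat X=X$ with probability one.*

*Proof.* Write $X=WW^T$ with row blocks $W_j$, so that $W_j$ and $X_{jj}$ have the same range. Almost surely this is also the range of $F_j=X_{jj}\Omega_j$, and so it lies in the range of $Q_j$. Almost surely $\Psi_j^TQ_j$ has full column rank, so $P_jQ_j=Q_j$. Hence $PW=W$. Likewise $P'W=W$, and (4.2) gives the result. □

**Remark.** If $\sigma$ is unknown and $n>k$, then $k+1$ further vectors per block determine the Ritz values of $A^TA$ on a fixed subspace of dimension $k+1$. The smallest of them is within $\varepsilon$ of $\sigma^2$.

Column blocks need no randomization, by Theorem 1.1. Neither do row blocks when $E=0$, since $X$ is then a sum of locally known matrices and is stably determined by $O(nk)$ fixed linear measurements [3]. Cutting in both directions changes this.

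**Theorem 4.2.** *On a tall grid with $q\ge2$, every deterministic scheme of size $b\le n^2/128$ has error greater than $1/6$, even for $k=1$ and $\varepsilon=0$.*

*Proof.* 1) A scheme for a grid is also a scheme for any coarser grid. We may therefore assume that the grid is $2\times2$, that both row groups have at least $n$ rows, and that the first column group has $N\ge n/2$ columns. It suffices to consider matrices
$$\left[\begin{array}{c|c}*&*\\\hline *&*\\0&*\end{array}\right] \tag{4.3}$$
with row heights $N,N,1$ and column widths $N,1$. The other $n-N-1$ columns are coordinate vectors in unused rows of the second group, and all remaining rows are zero.

2) Apply (F2) to the successive columns of a Haar orthogonal matrix of order $N$. This shows that a spectral-norm ball of radius $1/2$ has measure at most $e^{-3N^2/16}$. A maximal set of orthogonal matrices at mutual distances greater than $1/2$ thus has more than $2^b$ elements. So it contains two matrices $O,O'$ for which the upper left blocks $O/\sqrt2$ and $O'/\sqrt2$ have the same summary.

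3) Choose a unit vector $z$ with $|(O-O')^Tz|>1/2$, and set
$$w=\frac{(O-O')^Tz}{2\sqrt2},\qquad S=(\tfrac12I+ww^T)^{1/2},\qquad y=-S^{-1}\frac{(O+O')^Tz}{2\sqrt2}.$$
Then $1/6<|w|\le1/\sqrt2$ and $|y|\le1$. The matrix
$$A=\left[\begin{array}{c|c}O/\sqrt2&z\\\hline S&y\\0&\sqrt{1-|y|^2}\end{array}\right]\quad\text{satisfies}\quad A^TA=I+\begin{bmatrix}w\\1\end{bmatrix}\begin{bmatrix}w\\1\end{bmatrix}^T .$$
Replacing $O$ by $O'$ in the upper left block changes no summary, but it replaces $w$ by $-w$ in this identity. The two matrices $X$ have norm at most $3/2$ and are at distance $2|w|$. The common output is therefore at distance at least $|w|$ from one of them. □

## 5. Perturbation Analysis

In this section $\lesssim$ and $O(\cdot)$ hide constants that depend only on $q$ in Theorem 5.1, and only on $p,q,\mu$ in Theorem 5.2.

**Theorem 5.1.** *There is a constant $C=C(q)$ with the following property. Let (1.1) hold with known $\sigma$, let $Ck\le\ell\le n$ and $r\ge\max\{Ck,\sqrt{k\ell}\}$, and put $\eta=\varepsilon\sqrt{n/\ell}$. With probability at least $0.99$, the matrix (4.2) satisfies*
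$$\max_j\|\widehat X_{jj}-X_{jj}\|\lesssim\eta,\qquad \|\widehat X-X\|\lesssim\eta+\sqrt{\eta\|X\|}.$$
*This remains true if $Z$ is perturbed by at most $\eta$ and each $F_j$ is replaced by $F_j+N_j$, provided that $\mathbb E\|N_j\|\le\eta$ and the family $(\Omega_j,N_j)_j$ is independent of $(\Psi,\Psi')$.*

*Proof.* Let $V_j$ be an orthonormal basis for the range of $X_{jj}$. By (F1), if $C$ is large, then with probability at least $0.995$ all singular values of all the matrices $V_j^T\Omega_j$, $Q_j^T\Psi_j$ and $Q_j^T\Psi_j'$ are at least $1/2$. We work on this event.

Below we bound the expectations of $O(q^2)$ nonnegative quantities. By Markov's inequality, all of them obey their bounds up to a constant factor, outside a further event of probability $0.005$.

1) Put $\Pi_j=I-Q_jQ_j^T$ and $\nu_j=\|E_{jj}\Omega_j+N_j\|$. By (F1), $\mathbb E\nu_j\le3\eta$. Since $X_{jj}\Omega_j$ has rank at most $k$,
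$$\|\Pi_jX_{jj}\Omega_j\|\le\sigma_{k+1}(F_j+N_j)+\nu_j\le2\nu_j .$$
The identity $X_{jj}=X_{jj}\Omega_j(V_j^T\Omega_j)^+V_j^T$ now gives
$$\|\Pi_jX_{jj}\|\le4\nu_j\lesssim\eta. \tag{5.1}$$

2) We have $P_j=Q_j(Q_j+\Gamma_j)^T$, where $\Gamma_j=\Pi_j\Psi_j(Q_j^T\Psi_j)^+$. Define $\Gamma'_j$ likewise. Condition on all the matrices $Q_j$, $Q_j^T\Psi_j$ and $Q_j^T\Psi_j'$. Then the $\Gamma_j$ and $\Gamma_j'$ are independent. Each is distributed as $r^{-1/2}\Pi_jGT$, where $G$ is standard Gaussian with at most $k$ columns and $T$ is fixed with $\|T\|\le2$. For fixed $R$ of rank at most $k$, (F1) yields
$$\mathbb E\|\Gamma_j\|\le4\sqrt{n/r},\qquad \mathbb E\|\Gamma_j^TR\|\le4\sqrt{k/r}\,\|R\|. \tag{5.2}$$

Take $R$ to be the orthogonal projector onto the range of $\Pi_jX_{jj}$. Since $(I-P_j)x=\Pi_jx-Q_j\Gamma_j^T\Pi_jx$, we obtain
$$|(I-P_j)x|\lesssim|\Pi_jx|\quad\text{for all }x\text{ in the range of }X_{jj}. \tag{5.3}$$
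The same holds for $P_j'$.

Next expand $(Q_j+\Gamma_j)^TE_{jl}(Q_l+\Gamma_l')$ into four terms and apply (5.2) to each. For the term containing both $\Gamma_j$ and $\Gamma_l'$, condition first on $\Gamma_l'$. The result is
$$\mathbb E\|P_jE_{jl}P_l'^T\|\le\varepsilon\Big(1+8\sqrt{k/r}+16\sqrt{nk}/r\Big)\lesssim\eta .$$
Thus $\|PEP'^T\|\lesssim\eta$. A perturbation of $Z$ adds at most $4\eta$ to the error.

3) For a diagonal block, write
$$X_{jj}-P_jX_{jj}P_j'^T=(I-P_j)X_{jj}+P_jX_{jj}(I-P_j')^T.$$
By (5.3), $P_j$ has bounded norm on the range of $X_{jj}$. Both terms are therefore $O(\eta)$ by (5.1) and (5.3).

For the whole matrix, write $X=WW^T$. Since $\|\Pi_jW_j\|^2=\|\Pi_jX_{jj}\Pi_j\|\lesssim\eta$, (5.3) shows that $PW$ and $P'W$ are within $O(\sqrt\eta)$ of $W$. Hence $\|PXP'^T-X\|\lesssim\eta+\sqrt{\eta\|X\|}$. □

Rounding (4.1) directly would lose a logarithmic factor in storage. We avoid this by computing a crude estimate first and then transmitting only a correction.

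**Theorem 5.2.** *The upper bounds in Theorem 3.1 hold. They do not require a tall grid.*

*Proof.* If $\theta=1$, return zero. Otherwise put $L=\log(n/\varepsilon)$ and $\ell=\lfloor c_0b/n\rfloor$, where $c_0$ is a small constant. Then $\ell\le n$ and $\eta\lesssim\theta$. Increasing $C$ makes $\ell/(kL^2)$ as large as needed. It suffices to implement Theorem 5.1 with $O(n\ell)$ bits.

1) Run the method once with both widths equal to a large constant multiple of $k$. With high probability the entries of (4.1) are bounded by a fixed power of $n$. So $O(L)$ bits per entry keep the errors in $F_j$ and $Z$ below $\varepsilon$, at a total cost of $O(nkL)$ bits.

The resulting diagonal blocks $X^0_j$ have rank at most $k$ and satisfy $\|X_j^0-X_{jj}\|\lesssim\varepsilon\sqrt{n/k}$. The difference has rank at most $2k$, and so
$$\|H_{jj}-X_j^0\|_F\lesssim\varepsilon\sqrt n. \tag{5.4}$$

2) Draw new test matrices of widths $\ell$ and $r=\lceil\sqrt{k\ell}\rceil$. Store $A_{ij}\Psi_j$ and $A_{ij}\Psi_j'$ with $O(L)$ bits per entry. This costs $O(nrL)=O(n\ell)$ bits.

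3) Let $h=c_1\varepsilon/\sqrt\ell$. Each block rounds the entries of $A_{ij}^TA_{ij}\Omega_j/h$ to neighboring integers, independently and without bias, and obtains an integer matrix $K_{ij}$. Put $K_j=\sum_iK_{ij}$. Then
$$hK_j-\Omega_j=F_j+N_j,$$
where, given $\Omega_j$, the entries of $N_j$ are independent, centered and bounded by $ph$. Consequently $\mathbb E\|N_j\|\lesssim h\sqrt n$ [17, Theorem 4.4.5], which is at most $\eta$ for small $c_1$. It remains to transmit $K_j$.

4) We have $\|N_j\|_F\le ph\sqrt{n\ell}$, and $\mathbb E\|R\Omega_j\|_F^2=\|R\|_F^2$ for fixed $R$. By (5.4), with high constant probability each $K_j$ lies in a Frobenius ball of radius $O(\sqrt{n\ell})$ around $(X_j^0+I)\Omega_j/h$. The decoder knows this center. By comparison of volumes, the ball contains at most $e^{C_1n\ell}$ integer points.

Choose the smallest prime field $\mathbb F$ whose size exceeds the diameter of the ball. Distinct integer points of the ball remain distinct over $\mathbb F$. Let $t$ be least with $|\mathbb F|^t\ge100q\,e^{C_1n\ell}$, and draw a common uniformly random linear map into $\mathbb F^t$.

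Each block stores the image of $K_{ij}$, using $O(n\ell)$ bits. The decoder adds these images to obtain that of $K_j$. Except with probability $1/(100q)$, no other integer point of the ball has the same image, and $K_j$ is recovered.

The constants can be chosen so that all failure probabilities sum to less than $1/3$. Theorem 5.1 now gives error $O(\theta)$ for $q=1$ and $O(\theta^{1/2})$ in general. □

**Remark.** Step 4 uses exhaustive search. Direct rounding of (4.1) gives the same error in polynomial time with $O(bL)$ bits.

## 6. Lower Bounds

We use natural logarithms, and write $\mathrm I$ for mutual information and $\mathrm h$ for differential entropy. A variable with at most $2^b$ values has entropy at most $b$.

Suppose that an event has probability at least $1/2$ under the joint law of $(w,V)$, and at most $\pi_0$ under the product of the marginal laws. Data processing for relative entropy [5] then gives Fano's inequality in the form
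$$\mathrm I(w;V)\ge\tfrac12\log(1/\pi_0)-\log2. \tag{6.1}$$

The main difficulty is that a positive semidefinite signal depends quadratically on the vector to be hidden. The first lemma replaces it by signals that are conditionally Gaussian. Write $s\circ d=sd^T+ds^T$.

**Lemma 6.1.** *Let $Y$ be a random symmetric matrix, $u$ a random vector and $M$ any random variable. Let $w,s,d$ be independent $\mathcal N(0,\tau^2I)$ vectors, independent of $(Y,u,M)$. Then*
$$\mathrm I\big(w;\,Y+(u+w)(u+w)^T\mid u,M\big)\le \mathrm I\big(d;\,Y+(\sqrt2u+s)\circ d\mid s,u,M\big)+\mathrm I\big(s;\,Y+s\circ d\mid d,u,M\big).$$

*Proof.* The left side is unchanged if we take $w=(s+d)/\sqrt2$. This vector is independent of $w'=(s-d)/\sqrt2$. Put
$$T=Y+(u+w)(u+w)^T-(u+w')(u+w')^T=Y+(\sqrt2u+s)\circ d .$$
Conditioning throughout on $(u,M)$, the left side equals
$$\mathrm I(w;T\mid w')\le \mathrm I(w,w';T)=\mathrm I(s,d;T)\le \mathrm I(d;T\mid s)+\mathrm I(s;T\mid d).$$
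The last step uses the independence of $s$ and $d$. In the final term, the known matrix $\sqrt2\,u\circ d$ may be subtracted from $T$. □

**Lemma 6.2.** *Let $U\sim\mathcal N(0,\alpha^2I)$ and $E\sim\mathcal N(0,\beta^2I)$ be independent in $\mathbb R^D$, with $\alpha,\beta>0$. Let $Y=U+E$, and let $M$ be a function of $U$ with at most $2^b$ values. There is a matrix $J\succeq0$ with*
$$\operatorname{tr}J\le D/\alpha^2+2b/\beta^2$$
*such that $\mathrm I(\Delta;Y+\Delta\mid M)\le\frac12\operatorname{tr}(KJ)$ for every Gaussian vector $\Delta$ of covariance $K$ that is independent of $(U,E)$.*

*Proof.* Given $M$, the vector $Y$ has a smooth positive density. Its score, the gradient of the log density, is $\xi=-\mathbb E[E\mid Y,M]/\beta^2$. Let $J=\mathbb E\,\xi\xi^T$, and define $J_t$ in the same way from the score of $Y+\sqrt t\Delta$. That score is a conditional expectation of $\xi$, so $J_t\preceq J$.

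De Bruijn's identity (see [5, §17.7] for the scalar form) states that
$$\frac d{dt}\mathrm h(Y+\sqrt t\Delta\mid M)=\tfrac12\operatorname{tr}(KJ_t).$$
Integration over $[0,1]$ gives the bound on the mutual information.

For the trace, use the orthogonal decomposition
$$-\xi=\frac{Y}{\alpha^2+\beta^2}+\frac{\mathbb E[E\mid Y,M]-\mathbb E[E\mid Y]}{\beta^2}.$$
The first term has second moment at most $D/\alpha^2$. Given $Y$, the vector $E$ is Gaussian with covariance $vI$, where $v\le\beta^2$. A law with relative entropy $x$ from this Gaussian has its mean displaced by at most $\sqrt{2vx}$. This follows from the variational formula for relative entropy with linear test functions. The second term therefore has second moment at most $2\,\mathrm I(E;M\mid Y)/\beta^2\le2b/\beta^2$. □

We apply this in the space of symmetric $N\times N$ matrices with the Frobenius inner product. Let $G_1,G_2$ be standard Gaussian elements of that space, and put
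$$U=\frac{G_1}{24\sqrt N},\qquad E=\frac{\varepsilon G_2}{3\sqrt N},\qquad Y=U+E,\qquad w\sim\mathcal N\Big(0,\frac{\rho^2}NI\Big), \tag{6.2}$$
with $G_1,G_2,w$ independent. Each $G_i$ is the symmetric part of a standard Gaussian matrix. By (F1), with probability tending to one as $N\to\infty$, uniformly in $\varepsilon$ and $\rho$,
$$\|U\|\le1/8,\qquad\|E\|\le\varepsilon,\qquad|w|\le2\rho. \tag{6.3}$$

**Lemma 6.3.** *In (6.2), let $M$ be a function of $U$ with at most $2^b$ values. Let $u$ be independent of $(U,E,w)$, with $\mathbb E\,uu^T=(\kappa^2/N)I$. Put $\theta_N=\min\{1,\varepsilon N/\sqrt b\}$. Then*
$$\mathrm I\big(w;\ u,\,M,\,Y+(u+w)(u+w)^T\big)\le2400\,N\rho^2(\kappa^2+\rho^2)/\theta_N^2 .$$

*Proof.* Since $w$ is independent of $(u,M)$, the left side is the quantity bounded in Lemma 6.1. Lemma 6.2 gives
$$\operatorname{tr}J\le576N^3+18Nb/\varepsilon^2\le600N^3/\theta_N^2.$$
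For a fixed vector $a$, the matrix $a\circ d$ is Gaussian, and $\mathbb E\langle R,a\circ d\rangle^2=4\rho^2|Ra|^2/N$ for symmetric $R$. If $\mathbb E\,aa^T=(\gamma/N)I$, the average of its covariance over $a$ is therefore $4\rho^2\gamma/N^2$ times the identity.

The two terms of Lemma 6.1 have $\gamma=2\kappa^2+\rho^2$ and $\gamma=\rho^2$. By Lemma 6.2 their sum is at most $4\rho^2(\kappa^2+\rho^2)\operatorname{tr}J/N^2$. □

On a grid, the decoder can also learn about $w$ from inner products between different column groups. The next lemma controls this.

**Lemma 6.4.** *Let $B$ be a random invertible $N\times N$ matrix whose law is invariant under right multiplication by orthogonal matrices. Let $M$ be jointly distributed with $B$ and have at most $2^b$ values, where $b\le N^2/32$. Let $g\sim\mathcal N(0,I/N)$ be independent of $(B,M)$. Then every function $f$ satisfies*
$$\mathbb P\{|f(M,B^{-T}g)-g|\le1/8\}\le2e^{-N/8}.$$

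*Proof.* Call this probability $\pi_0$. Take $t=\lceil N/2\rceil$ independent copies $G=[g_1,\dots,g_t]$ of $g$, and put $z_i=B^{-T}g_i$. Jensen's inequality, followed by a union bound over the values $m_0$ of $M$, gives
$$\pi_0^t\le\sum_{m_0}\mathbb P\{|f(m_0,z_i)-g_i|\le1/8\text{ for all }i\}. \tag{6.4}$$

For orthogonal $R$, the substitution $(B,G)\mapsto(BR^T,RG)$ preserves the joint law and every $z_i$. Let $G=[o_1,\dots,o_t]T$ be the QR factorization with positive diagonal. It follows that, given $T$ and all the $z_i$, the frame $[o_1,\dots,o_t]$ is uniformly distributed.

Given also $o_1,\dots,o_{i-1}$, the vector $o_i$ is uniform on the unit sphere of a space of dimension $d_i=N-i+1\ge N/2$. If $T_{ii}\ge1/4$, the $i$th condition in (6.4) confines $o_i$ to a ball of radius $1/2$. By (F2), this has probability at most $e^{-3N/16}$.

The variables $NT_{ii}^2$ are independent and chi-squared with $d_i$ degrees of freedom. By (F3), $\mathbb P\{T_{ii}<1/4\}\le(e/8)^{d_i/2}\le e^{-N/4}$. Each term of (6.4) is thus at most
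$$\mathbb E\prod_i\big(\mathbf 1_{\{T_{ii}<1/4\}}+e^{-3N/16}\big)\le(2e^{-3N/16})^t.$$
Take $t$th roots and use $b/t\le N/16$. □

**Theorem 6.5.** *Let the grid be tall, let $n$ exceed an absolute constant, and let $k\ge1$ and $0<\varepsilon\le1/8$. Then $e(b,\varepsilon)\ge\theta/1600$. If in addition $q\ge2$ and $b\le n^2/128$, then $e(b,\varepsilon)\ge\theta^{1/2}/200$.*

*Proof.* We use random inputs that satisfy (1.1), with $\sigma=k=1$ and $\|X\|\le2$, with probability tending to one. By averaging, the seed of a scheme can then be fixed so that it succeeds with probability at least $3/5$. Below, the square root of a matrix that is not positive definite is taken to be $I$, and that of a negative number to be $0$.

1) *Row blocks.* Coarsen the grid to two row blocks, each with at least $n$ rows. Use (6.2) with $N=n$ and $\rho=\theta/200$. Let $u$ be an independent, uniformly chosen coordinate vector, so that $\kappa=1$, and put $x=u+w$. Apart from zero rows, the two blocks are
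$$(\tfrac12I-U)^{1/2}\qquad\text{and}\qquad(\tfrac12I+Y+xx^T)^{1/2}.$$
Under (6.3), $A^TA=I+xx^T+E$ and $|x|^2\le2$.

Let $M$ be the summary of the first block. The output is a function of $V=(u,M,Y+xx^T)$, and Lemma 6.3 gives $\mathrm I(w;V)\le0.12n$.

Suppose that the error is at most $\rho/8$, and set $\widehat w=\widehat Xu-u$. We have $xx^Tu-u-w=(u^Tw)x$, and $|u^Tw|\le\rho/16$ with probability tending to one. Hence $|\widehat w-w|\le\rho/4$ with probability at least $1/2$.

If $w$ were independent of $V$, this probability would be at most $(e/16)^{n/2}$, by (F3). So (6.1) gives $\mathrm I(w;V)\ge0.44n-\log2$. This is a contradiction, and the first bound follows.

2) *The input for a grid.* Reduce to the form (4.3), with $N\ge n/2$. Use (6.2) with $\rho=\theta_N^{1/2}/16$. With an independent Haar orthogonal matrix $O$, put
$$B=O(\tfrac12I+Y+ww^T)^{1/2},\qquad z=B^{-T}w,\qquad A=\left[\begin{array}{c|c}(\frac12I-U)^{1/2}&0\\\hline B&z\\0&\sqrt{2-|z|^2}\end{array}\right].$$
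Under (6.3), we have $|z|\le2|w|\le1/4$ and
$$A^TA=I+\begin{bmatrix}w\\1\end{bmatrix}\begin{bmatrix}w\\1\end{bmatrix}^T+\begin{bmatrix}E&0\\0&0\end{bmatrix}.$$
The law of $Y+ww^T$ is invariant under orthogonal conjugation. Hence the law of $B$ is invariant under right multiplication by orthogonal matrices.

3) *The left blocks reveal little.* Let $M_1,M_2$ be the summaries of the upper and lower left blocks, and let $M=(M_1,M_2)$. Here $M_1$ is a function of $U$, $M_2$ is a function of $B$, and $O$ is independent of $(U,E,w)$. Lemma 6.3 with $u=0$ therefore gives
$$\mathrm I(w;M,B)\le \mathrm I(w;M_1,Y+ww^T)\le2400N/16^4<N/25. \tag{6.5}$$

4) *The right blocks do not help.* Their summaries are functions of $z$. So the first $N$ entries of column $N+1$ of $\widehat X$ form a vector $f(M,z)$. If the error is at most $\rho/8$, then the event
$$|f(M,B^{-T}w)-w|\le\rho/8$$
has probability at least $1/2$.

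Under the product of the laws of $w$ and $(M,B)$, the same event has probability at most $2e^{-N/8}$. This is Lemma 6.4 with $g=w/\rho$. Now (6.1) gives $\mathrm I(w;M,B)\ge N/16-\frac32\log2$, which contradicts (6.5) for large $N$. Finally, $\theta_N\ge\theta/2$, so $\rho/8\ge\theta^{1/2}/200$. □

**Remark.** Part 1 gives the decoder the entire second block. It therefore also covers updating, where old terms have been compressed and new terms are available in full.

**Remark.** The left singular vectors cannot be included in the target. Let $O$ be Haar orthogonal of order $n$, let $g\sim\mathcal N(0,I/n)$ be independent of it, and put $z=O^Tg$. The matrix with row blocks $O$ and $z^T$ satisfies $A^TA=I+zz^T$, and the first $n$ entries of $\mathrm{best}_1(A)z$ equal $g$. By Lemma 6.4, for large $n$, no scheme of size $n^2/32$ approximates $\mathrm{best}_1(A)$ within $1/16$ with probability $2/3$.

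Our last result shows that Theorem 4.1 does not extend to sums of matrices, the model of [10].

**Theorem 6.6.** *Let $m\ge4n$, with $n$ larger than an absolute constant. Suppose that $A=A'+A''$, where $\|A'\|,\|A''\|\le1$, and that the two summands are summarized separately. Every randomized scheme of size $b\le n^2/128$ has error greater than $1/6400$, even for $k=1$ and $\varepsilon=0$.*

*Proof.* 1) Let $G\in\mathbb R^{2n\times n}$ have independent $\mathcal N(0,1/(144n))$ entries. Let $O$ be Haar orthogonal of order $2n$, with first $n$ columns $O_1$. Let $w\sim\mathcal N(0,\rho^2I/n)$ with $\rho=1/10$. Take $G,O,w$ independent. With $Y=(O_1^TG+G^TO_1)/2$, set
$$A'=\begin{bmatrix}G\\(\frac12I-G^TG)^{1/2}\\0\end{bmatrix},\qquad A''=\begin{bmatrix}-O_1/2\\0\\(\frac14I+Y+ww^T)^{1/2}\end{bmatrix},$$
and add zero rows as needed. With probability tending to one, $\|G\|\le1/4$ and $|w|\le1/5$. In that case both summands have norm at most one, and $A^TA=I+ww^T$. Fix the seed as before, and let $M$ be the summary of $A'$.

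2) Suppose that the error is at most $\delta=\rho^2/64$, and let $\widehat w$ minimize $\|\widehat X-\widehat w\widehat w^T\|$. On success,
$$\tfrac12|\widehat w-w|\,|\widehat w+w|\le\|\widehat w\widehat w^T-ww^T\|\le2\delta ,$$
so $w$ is within $\rho/4$ of $\widehat w$ or $-\widehat w$. By (F3) and (6.1),
$$\mathrm I(w;Y+ww^T\mid M,O)\ge0.44n-\tfrac32\log2. \tag{6.6}$$

3) Let $y_1,\dots,y_{2n}$ be the rows of $O^TG$. They are independent, identically distributed, and independent of $O$. Put
$$I_j=\mathrm I(y_j;M\mid y_1,\dots,y_{j-1},O)=\mathrm h(y_j)-\mathrm h(y_j\mid y_1,\dots,y_{j-1},M,O).$$
The columns of $O$ are exchangeable, and conditioning reduces entropy, so $I_j$ is nondecreasing in $j$. Since $\sum_jI_j\le b$, we have $I_n\le b/n$.

4) The matrix $Y+s\circ d$ is the symmetric part of $O_1^TG+2sd^T$. By Lemma 6.1 with $u=0$, the left side of (6.6) is at most
$$2\,\mathrm I(d;\,O_1^TG+2sd^T\mid s,M,O).$$
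For fixed $s$, the invariance of $O$ lets us assume that $s=|s|e_n$. Only the last row then involves $d$. The conditional information for this $s$ is at most
$$\mathrm h(y_n+2|s|d)-\mathrm h(y_n)+I_n\le\frac n2\log(1+576\rho^2|s|^2)+\frac bn .$$
Since $\mathbb E|s|^2=\rho^2$, the left side of (6.6) is at most $576n\rho^4+2b/n<0.1n$. This is a contradiction. □

## 7. Concluding Remarks

The two conclusions of [19] extend to different degrees. Exact recovery of the low-rank part holds on every grid if the summaries are randomized. It can require $\Omega(n^2)$ bits for deterministic summaries and for sums of matrices. Dimension-free stability is already lost with two row blocks. Within the range of Theorem 3.1, no encoding improves the factors $(n^2/b)^{1/2}$ and $(n^2/b)^{1/4}$.

Our bounds match only for a fixed number of blocks and $m=O(n)$. We have not determined the sharp dependence on $p$, $q$ or $m/n$, or the optimal error on grids that are not tall. It is also open whether the storage in Theorem 5.2 can be attained by an efficient decoder, and which partitions of the entries other than grids admit short exact summaries.

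## References

[1] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.*, 21, 2020.

[2] C. Boutsidis, D. P. Woodruff and P. Zhong. Optimal principal component analysis in distributed and streaming models. *Proc. STOC*, 2016.

[3] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 57, 2011.

[4] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *Proc. STOC*, 2009.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[7] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 45, 2016.

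[8] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

[9] M. A. Iwen and B. W. Ong. A distributed and incremental SVD algorithm for agglomerative data analysis on large networks. *SIAM J. Matrix Anal. Appl.*, 37, 2016.

[10] R. Kannan, S. Vempala and D. P. Woodruff. Principal component analysis and higher correlations for distributed data. *Proc. COLT*, 2014.

[11] J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inform. Theory*, 25, 1979.

[12] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *Proc. APPROX/RANDOM*, 2016.

[13] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. *Proc. FOCS*, 2024. arXiv:2408.10332.

[14] T. Tkocz. An upper bound for spherical caps. *Amer. Math. Monthly*, 119, 2012.

[15] J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher. Streaming low-rank matrix approximation with an application to scientific simulation. *SIAM J. Sci. Comput.*, 41, 2019.

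[16] E. Vecharynski and Y. Saad. Fast updating algorithms for latent semantic indexing. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] H. Zha and H. D. Simon. On updating problems in latent semantic indexing. *SIAM J. Sci. Comput.*, 21, 1999.

[19] H. Zha and Z. Zhang. Matrices with low-rank-plus-shift structure: partial SVD and latent semantic indexing. *SIAM J. Matrix Anal. Appl.*, 21, 1999. Theorem numbers refer to report LBNL-42279.
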